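# Sharp rates for Riemannian conditional gradient methods with retractions on geodesically convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much the Riemannian conditional gradient method loses on geodesically convex composite problems when the exponential map is replaced by a retraction. The feasible set and the nonsmooth term are also assumed to be retraction-convex, but the smooth term is not. For a retraction of order $p$, let $q=2\lfloor p/2\rfloor+1$. The adaptive and Armijo step sizes converge at the rate $\mathcal O(k^{-q/(q+2)})$, and no choice of step sizes improves this in the worst case. The diminishing step size $2/(k+2)$ has the worst-case rate $\Theta((\log k)^{-q})$. We then classify the retractions $P\,\sigma(P^{-1}V)$, with $\sigma$ analytic, on positive definite matrices of size at least three. Their rate is determined by the first even Taylor coefficient of $\log\sigma$ that is nonzero. In particular, the second-order Cayley retraction keeps the rate $\mathcal O(1/k)$, while no truncation of the exponential series does.

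## 1 Introduction

The conditional gradient (CG) method of Frank and Wolfe [1] minimizes a smooth convex function over a compact convex set by solving one linear subproblem per iteration. Its error after $k$ iterations is $\mathcal O(1/k)$ [2]. Weber and Sra [3] obtained the same rate for geodesically convex problems on Riemannian manifolds, using the exponential map and its inverse.

Since these maps can be expensive, Chen and Fukuda [4] formulated a CG method for composite problems $\min_{\mathcal X}(f+g)$ with an arbitrary retraction $R$. They proved the rate $\mathcal O(1/k)$ when $\mathcal X$, $g$ and $f$ are $R$-convex, that is, convex along retraction curves. The conditions on $\mathcal X$ and $g$ provide feasibility and descent. The condition on $f$ serves only the rate, and it can fail for functions as simple as the geodesically linear $\log\det$. Without it, their results concern stationarity alone. They also suggest that second-order retractions should agree better with geodesic convexity. This leads to our question: *if the problem is geodesically convex but $f$ is not $R$-convex, which property of the retraction determines the rate?*

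The general effect of retractions on convergence rates was raised by Zhang and Sra [5]. Rates for proximal and projected gradient methods are known under convexity assumptions tied to the retraction [6, 7]. Díaz, Grimmer and McPherson [8] avoid such assumptions for a bundle method. Under the related assumption of hidden convexity, the projected gradient method keeps its convex complexity up to logarithms [9]. For CG, the closest result known to us is in the arXiv version of [3]. It applies the Euclidean method to geodesically convex matrix problems and bounds the stationarity gap by $\mathcal O(k^{-1/2})$, following [10]. Recent low-dimensional lower bounds for CG [11] concern convex Euclidean problems and particular step sizes.

In this paper, we answer the question with matching upper and lower bounds. On a general manifold, the worst-case exponent depends on the order of the retraction rounded up to an odd number. First-order retractions give $k^{-1/3}$, while second- and third-order retractions both give $k^{-3/5}$. For retractions defined by matrix functions, the decisive property is symmetry. On positive definite matrices, the adaptive and Armijo step sizes have the following worst-case rates.

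| Retraction $R_P(V)$ | Order | Rate |
|---|---|---|
| $P+V$ (the classical CG method) | $1$ | $\Theta(k^{-1/3})$ |
| $P+V+\frac12VP^{-1}V$ | $2$ | $\Theta(k^{-3/5})$ |
| Exponential series truncated at degree $p$ | $p$ | $\Theta(k^{-q/(q+2)})$, $q=2\lfloor p/2\rfloor+1$ |
| $P(I+\frac12P^{-1}V)(I-\frac12P^{-1}V)^{-1}$ (Cayley) | $2$ | $\mathcal O(1/k)$ |

The paper is organized as follows. Section 2 introduces the classes of retractions, and Section 3 recalls the method. Section 4 contains the convergence analysis, and Section 5 the lower bounds. Section 6 concludes with some open questions.

## 2 Preliminaries

Let $\mathcal M$ be a complete, connected, finite-dimensional Riemannian manifold [12]. We write $\operatorname{Log}_x$ for the local inverse of $\operatorname{Exp}_x$. Scalar functions act on vectors entrywise. The letters $c$ and $C$ denote positive constants that may change from line to line.

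A retraction is a smooth map $R$, defined on a neighborhood of the zero section of $T\mathcal M$, with $R_x(0)=x$ and $\mathrm DR_x(0)=\mathrm{id}$.

**Definition 2.1.** A retraction has *order* $p\ge1$ if $\operatorname{dist}(R_x(v),\operatorname{Exp}_x(v))=\mathcal O(\|v\|^{p+1})$ as $v\to0$, locally uniformly in $x$.

Every retraction has order 1. Metric projections onto embedded submanifolds, such as the polar retraction on the Stiefel manifold, have order 2 [12, Chapter 5].

A set $\mathcal X$ is *geodesically convex* if any two of its points are joined by a unique minimizing geodesic, and this geodesic lies in $\mathcal X$. A function on $\mathcal X$ is geodesically convex if it is convex along these geodesics.

**Definition 2.2** (cf. [4]). Suppose that $R$ has a continuous inverse $(x,y)\mapsto R_x^{-1}(y)$ on $\mathcal X\times\mathcal X$, with $R_x^{-1}(x)=0$. The set $\mathcal X$ is *$R$-convex* if $R_x(\lambda R_x^{-1}(y))\in\mathcal X$ for all $x,y\in\mathcal X$ and $\lambda\in[0,1]$. A function $g$ on such a set is *$R$-convex* if, for all these $x,y,\lambda$,
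$$g(R_x(\lambda R_x^{-1}(y)))\le(1-\lambda)g(x)+\lambda g(y).$$

Near the diagonal, this inverse is the smooth one given by the inverse function theorem. The next definition describes retractions built from matrix functions.

**Definition 2.3.** Let $\phi$ be real analytic near $0$, with $\phi(0)=0$ and $\phi'(0)=1$. A retraction is *spectral*, with *profile* $\phi$, if there are $n\in\mathbb N$ and $\delta_0>0$ with the following property. For each $x$ and $\eta\in T_x\mathcal M$, there is an isometric immersion $\iota\colon\mathbb R^n\to\mathcal M$ with $\iota(0)=x$, $\eta\in\mathrm D\iota(0)\mathbb R^n$, and
$$\operatorname{Exp}_{\iota(z)}(\mathrm D\iota(z)w)=\iota(z+w),\qquad R_{\iota(z)}(\mathrm D\iota(z)w)=\iota(z+\phi(w))$$
for all $z$ and all $\|w\|\le\delta_0$. Its *symmetry order* is the odd integer $q$ such that $\phi(s)+\phi(-s)$ vanishes at $0$ to order exactly $q+1$. We set $q=\infty$ if $\phi$ is odd.

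We always write $\psi=\phi^{-1}$. Our main example is the manifold $\mathbb S^n_{++}$ of positive definite matrices, with the metric $\operatorname{tr}(P^{-1}VP^{-1}W)$ and the retraction
$$R_P(V)=P\,\sigma(P^{-1}V),\qquad \sigma\text{ analytic},\quad\sigma(0)=\sigma'(0)=1.\tag{1}$$
Choose $S$ such that $P=SS^T$ and $S^{-1}VS^{-T}$ is diagonal. Then $\iota(z)=S\operatorname{diag}(e^z)S^T$ shows that (1) is spectral, with $\phi=\log\sigma$.

For $\sigma(s)=\sum_{j\le p}s^j/j!$, we have $\phi'(s)=1-s^p/(p!\,\sigma(s))$, so
$$\phi(s)=s-\frac{s^{p+1}}{(p+1)!}+\frac{s^{p+2}}{(p+2)\,p!}+\cdots.$$
Hence $q=2\lfloor p/2\rfloor+1$. For the Cayley function $\sigma(s)=(1+s/2)/(1-s/2)$, we have $q=\infty$. The normalization retraction on the sphere and the polar retraction on the Grassmann manifold are also spectral, with $\phi=\arctan$ and $q=\infty$.

## 3 Riemannian generalized conditional gradient method

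We consider the problem
$$\min_{x\in\mathcal X}\ F(x):=f(x)+g(x)\tag{2}$$
under the following standing assumption.

**Assumption 1.** The set $\mathcal X$ is compact, geodesically convex and $R$-convex. The function $g\colon\mathcal X\to\mathbb R$ is bounded, lower semicontinuous, geodesically convex and $R$-convex. The function $f$ is $C^2$ near $\mathcal X$ and geodesically convex on $\mathcal X$.

For example, the matrix intervals $\{P_0\preceq P\preceq P_1\}$ studied in [3] are admissible for the Euclidean and Cayley retractions. Indeed, the Cayley curve from $P$ to $Q$ is $P^{1/2}m_\lambda(P^{-1/2}QP^{-1/2})P^{1/2}$, where
$$m_\lambda(s)=\frac{(1+\lambda)s+1-\lambda}{(1-\lambda)s+1+\lambda}.$$
This function is positive and operator monotone, so the curve is monotone in $P$ and $Q$ [13]. On an interval with nonempty interior, $\log\det$ is not $R$-convex for either retraction, as the directions $V=sP$ with $s<0$ show.

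By compactness, $\|R_x^{-1}(u)\|\le C\operatorname{dist}(x,u)$ on $\mathcal X\times\mathcal X$. We can therefore fix $L>0$ such that, for $x,u\in\mathcal X$ and $\lambda\in[0,1]$,
$$f(R_x(\lambda R_x^{-1}(u)))\le f(x)+\lambda\langle\operatorname{grad}f(x),R_x^{-1}(u)\rangle+\tfrac L2\lambda^2\operatorname{dist}^2(x,u).\tag{3}$$

**Algorithm 1** (Chen and Fukuda [4]). Choose $x^0\in\mathcal X$. For $k=0,1,\dots$, do the following.

**Step 1.** Find a minimizer $u^k$ of the following subproblem at $x=x^k$, and stop if its value is zero:
$$\theta(x):=\min_{u\in\mathcal X}\ \langle\operatorname{grad}f(x),R_x^{-1}(u)\rangle+g(u)-g(x)\le0.\tag{4}$$

**Step 2.** Choose $\lambda_k\in[0,1]$.

**Step 3.** Set $x^{k+1}=R_{x^k}(\lambda_kR_{x^k}^{-1}(u^k))$.

We study the three step sizes of [4].

**Armijo step size:** Fix $\zeta\in(0,1)$ and $0<\omega_1<\omega_2<1$. Starting from $1$, multiply the trial step by factors in $[\omega_1,\omega_2]$ until
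$$F(x^{k+1})\le F(x^k)+\zeta\lambda_k\theta(x^k).\tag{5}$$

**Adaptive step size:** $\lambda_k=\min\{1,\,|\theta(x^k)|/(L\operatorname{dist}^2(x^k,u^k))\}$.

**Diminishing step size:** $\lambda_k=2/(k+2)$.

## 4 Convergence analysis

Let $\Delta(x)=F(x)-\min_{\mathcal X}F$ and $\Delta_k=\Delta(x^k)$. Let $\rho(x)$ be the distance from $x$ to the solution set of (2). When $f$ is $R$-convex, the analysis in [4] rests on the inequality $\theta\le-\Delta$. We replace it with
$$\theta(x)\le-c\,t\,\Delta(x)+C\,(t\rho(x))^{q+1}\qquad\text{for all }x\in\mathcal X,\ t\in[0,t_0].\tag{6}$$
The last term is omitted when $q=\infty$. The positive constants $c,C,t_0$ will depend only on $\mathcal M$, $R$, $\mathcal X$ and a bound for $\|\operatorname{grad}f\|$ on $\mathcal X$.

Fix $x\in\mathcal X$. For $u\in\mathcal X$ near $x$, define
$$\ell(u)=\langle\operatorname{grad}f(x),\operatorname{Log}_x(u)\rangle+g(u)-g(x).$$
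Let $\gamma\colon[0,1]\to\mathcal X$ be the geodesic from $x$ to a nearest solution. For small $t$, the geodesic convexity of $f$ and $g$ gives
$$\ell(\gamma(t))\le-t\Delta(x),\qquad\operatorname{dist}(x,\gamma(t))=t\rho(x).\tag{7}$$

### 4.1 Analysis with a retraction of a given order

Testing a subproblem at $\gamma(t)$ is a familiar device under hidden convexity [9, 14], and it suffices for odd orders. For even orders, $R$-convexity supplies a better test point.

**Proposition 4.1.** *If $R$ has order $p$, then (6) holds with $q=2\lfloor p/2\rfloor+1$.*

*Proof.* Let $y=\gamma(t)$. Since $R_x^{-1}(y)=\operatorname{Log}_x(y)+\mathcal O((t\rho(x))^{p+1})$, taking $u=y$ in (4) and using (7) proves the claim for odd $p$.

Now let $p$ be even. We work in normal coordinates centered at $x$. All remainders below are uniform in $x\in\mathcal X$, by smoothness and compactness. There is a homogeneous polynomial map $A$ of degree $p+1$ such that $R_0(w)=w+A(w)+\mathcal O(\|w\|^{p+2})$ and
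$$R_y(w)=\operatorname{Exp}_y(w)+A(w)+\mathcal O(\|y\|^{p+2})\qquad\text{for }w=\mathcal O(\|y\|).$$
For such $w$, we have $\mathrm D\operatorname{Exp}_y(w)=I+\mathcal O(\|y\|)$. Moreover, $\operatorname{Exp}_y(-sy)=(1-s)y$, and $A$ is odd. Hence, for $s\in[0,1]$ and $b=\mathcal O(\|y\|^{p+1})$,
$$R_y(-sy+b)=(1-s)y+b-s^{p+1}A(y)+\mathcal O(\|y\|^{p+2}).\tag{8}$$
Taking $s=1$ and $b=A(y)$, and using that $R_y^{-1}$ is locally Lipschitz, we obtain
$$R_y^{-1}(0)=-y+A(y)+\mathcal O(\|y\|^{p+2}).$$

Consider the point $u=R_y(sR_y^{-1}(0))\in\mathcal X$ on the retraction curve from $y$ back to $x$. By (8) and the expansion $R_0^{-1}(u)=u-A(u)+\mathcal O(\|u\|^{p+2})$,
$$R_0^{-1}(u)=(1-s)y+\big[s-s^{p+1}-(1-s)^{p+1}\big]A(y)+\mathcal O(\|y\|^{p+2}).$$
The bracket equals $-1$ at $s=0$ and $\frac12-2^{-p}>0$ at $s=\frac12$. Fix a root $s\in(0,\frac12)$. The $R$-convexity of $g$ gives $g(u)-g(x)\le(1-s)(g(y)-g(x))$. Therefore
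$$\theta(x)\le(1-s)\ell(y)+C(t\rho(x))^{p+2},$$
and (7) completes the proof. ∎

### 4.2 Analysis with a spectral retraction

For spectral retractions, the odd Taylor coefficients of the profile cause no loss in the exponent. To prove this, we need a Bernstein-type inequality that is uniform in its parameters. Its proof is an instance of Bautin's ideal method; see [15].

We use two standard facts. The ring of convergent real power series in finitely many variables is a Noetherian local ring [16]. In such a ring, with maximal ideal $\mathfrak m$, every ideal $\mathcal I$ equals $\bigcap_l(\mathcal I+\mathfrak m^l)$, by Krull's intersection theorem [17, Chapter 10].

**Lemma 4.2.** *Let $e(s)=\sum_{j\ge2}e_js^j$ and $\chi(s)=\sum_{j\ge2}\chi_js^j$ converge near $0$, and suppose that $\chi_j=0$ whenever $e_j=0$. For each $n$, there are $C>0$ and $\delta\in(0,\frac12]$ such that*
$$|\langle\xi,\chi(\tau v)\rangle|\le C\tau^2\max_{|s|\le\delta}|\langle\xi,e(sv)\rangle|$$
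*for all $\xi,v\in\mathbb R^n$ and $\tau\in\mathbb R$ with $\|v\|\le\delta$ and $|\tau|\le\delta$.*

*Proof.* We may assume that $J=\{j:e_j\ne0\}$ is nonempty. Put $M_j=\sum_i\xi_iv_i^j$. In the ring of convergent power series in $(\xi,v,\tau)$, let $\mathcal I$ be the ideal generated by the $M_j$ with $j\in J$. For some $N$, those with $j\le N$ already generate $\mathcal I$. Consider
$$U=\sum_{j\ge2}\chi_jM_j\tau^{j-2},\qquad T=\sum_{j>N}e_jM_j\tau^{j-N-1}.$$
Their partial sums lie in $\mathcal I$, and their tails lie in arbitrarily high powers of $\mathfrak m$. Thus $U,T\in\mathcal I$. With $M=\max\{|M_j|:j\in J,\ j\le N\}$, it follows that
$$|U|\le C_1M,\qquad|T|\le C_1M$$
whenever $\|\xi\|,\|v\|,|\tau|\le\delta$, for some $\delta\in(0,\frac12]$. By homogeneity, these bounds hold for all $\xi$.

Let $0<\eta\le\delta$. By the equivalence of norms on polynomials of degree at most $N$,
$$\max_{|s|\le\eta}\Big|\sum_{j\le N}e_jM_js^j\Big|\ge c_1\eta^NM,$$
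where $c_1>0$ does not depend on $\eta,\xi,v$. The bound on $T$ then gives
$$\max_{|s|\le\eta}|\langle\xi,e(sv)\rangle|\ge(c_1-C_1\eta)\eta^NM.$$
Fix $\eta\le c_1/(2C_1)$. The result follows from $\langle\xi,\chi(\tau v)\rangle=\tau^2U$. ∎

**Proposition 4.3.** *If $R$ is spectral with symmetry order $q\le\infty$, then (6) holds with this $q$.*

*Proof.* Write
$$\phi(\lambda\psi(s))-\lambda s=\sum_{j\ge2}e_j(\lambda)s^j,\qquad\chi(s):=\psi(s)-s=\sum_{j\ge2}\chi_js^j.$$
Each $e_j$ is a polynomial in $\lambda$ with $e_j'(0)=\chi_j$. By avoiding countably many roots, we can fix $\lambda\in(0,1)$ such that $e_j(\lambda)\ne0$ whenever $\chi_j\ne0$. Then Lemma 4.2 applies to $\chi$ and $e(s):=\phi(\lambda\psi(s))-\lambda s$. Since $\phi$ and $\psi$ are odd up to terms of degree at least $q+1$,
$$e(s)+e(-s)=\mathcal O(|s|^{q+1}).\tag{9}$$
Here and below, terms with exponent $q+1$ are zero if $q=\infty$.

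Put $\varepsilon=t\rho(x)$, which is uniformly small when $t_0$ is small. Let $y$ minimize $\ell$ over $\{u\in\mathcal X:\operatorname{dist}(x,u)\le\varepsilon\}$, and let $D=-\ell(y)$. By (7), $D\ge t\Delta(x)$.

Choose $\iota$ as in Definition 2.3 for the vector $\operatorname{Log}_x(y)$, so that $y=\iota(v)$ with $\|v\|\le\varepsilon$. Let $\xi=\mathrm D\iota(0)^*\operatorname{grad}f(x)$. For $|s|\le\frac12$, the points $\iota(v/2)$ and $\iota(v/2+sv)$ lie on the geodesic from $x$ to $y$. The retraction curve from the first to the second passes, at time $\lambda$, through $\iota(z_s)\in\mathcal X$, where
$$z_s=\tfrac12v+\phi(\lambda\psi(sv))=(\tfrac12+\lambda s)v+e(sv).$$
As $\phi$ is increasing, each entry of $z_s$ lies between $0$ and the corresponding entry of $v$. Hence $\|z_s\|\le\varepsilon$. Using first the $R$-convexity and then the geodesic convexity of $g$, we get
$$g(\iota(z_s))-g(x)\le(\tfrac12+\lambda s)(g(y)-g(x)).$$
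The minimality of $y$ now yields
$$-D\le\ell(\iota(z_s))\le-(\tfrac12+\lambda s)D+\langle\xi,e(sv)\rangle\le\langle\xi,e(sv)\rangle.$$
This holds for both $s$ and $-s$. By (9), we conclude that
$$|\langle\xi,e(sv)\rangle|\le D+C\varepsilon^{q+1}\qquad\text{for }|s|\le\tfrac12.$$

Finally, take $u=\iota(\tau v)$ in (4), with $0<\tau\le\delta$. The geodesic convexity of $g$ and Lemma 4.2 give
$$\theta(x)\le-\tau D+\langle\xi,\chi(\tau v)\rangle\le-\tau D+C_2\tau^2(D+\varepsilon^{q+1}).$$
Fixing $\tau\le1/(2C_2)$ and using $D\ge t\Delta(x)$ proves (6). ∎

### 4.3 Convergence rates

We allow for a growth condition with exponent $r\in[1,\infty]$:
$$\rho(x)\le C\Delta(x)^{1/r}\qquad\text{whenever }\Delta(x)>0.\tag{10}$$
For $r=\infty$, this always holds. Define
$$\alpha=\max\Big\{1,\Big(1-\frac1r\Big)\Big(1+\frac1q\Big)\Big\},\qquad\beta=\frac1{2\alpha-1}.\tag{11}$$
The following recursion estimate is standard.

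**Lemma 4.4.** *Let $\mu>1$, $b_k>0$, and $0\le a_{k+1}\le a_k-b_ka_k^\mu$ for all $k$, with $a_0\ge0$. Then $a_k\le\big((\mu-1)\sum_{j<k}b_j\big)^{-1/(\mu-1)}$ for $k\ge1$.*

*Proof.* As long as the terms are positive, the convexity of $s\mapsto s^{1-\mu}$ gives $a_{k+1}^{1-\mu}\ge a_k^{1-\mu}+(\mu-1)b_k$. Summing proves the claim. ∎

**Theorem 4.5.** *Suppose that $R$ has order $p$ and $q=2\lfloor p/2\rfloor+1$, or that $R$ is spectral with symmetry order $q$. Under Assumption 1 and (10), the following statements hold.*

1. *The adaptive and Armijo step sizes give $\Delta_k=\mathcal O(k^{-\beta})$.*
2. *If $\alpha>1$, the diminishing step size gives $\Delta_k=\mathcal O((\log k)^{-1/(\alpha-1)})$.*
3. *If $\alpha>1$, the step size $\lambda_k=(k+1)^{-\alpha\beta}$ gives $\Delta_k=\mathcal O(k^{-\beta})$.*

*Without a growth assumption and for finite $q$, the rates in items 1 and 2 are $\mathcal O(k^{-q/(q+2)})$ and $\mathcal O((\log k)^{-q})$. The rate in item 1 is $\mathcal O(1/k)$ if $q=\infty$ or $r\le q+1$.*

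*Proof.* We first show that
$$|\theta(x)|\ge c\Delta(x)^\alpha.\tag{12}$$
For $q=\infty$, take $t=t_0$ in (6). Otherwise, take $t=\eta\Delta(x)^{\alpha-1}$, which is admissible for small $\eta>0$ because $\Delta$ is bounded. By (11), we have $(q+1)(\alpha-1+1/r)\ge\alpha$. Thus (6) and (10) give $|\theta|\ge(c\eta-C\eta^{q+1})\Delta^\alpha$, which proves (12).

Let $\Lambda=L\operatorname{diam}(\mathcal X)^2$ and $\theta_k=\theta(x^k)$. As in [4, Lemma 4.1], inequality (3) and the $R$-convexity of $g$ imply, for any step size,
$$\Delta_{k+1}\le\Delta_k+\lambda_k\theta_k+\tfrac L2\lambda_k^2\operatorname{dist}^2(x^k,u^k)\le\Delta_k+\lambda_k\theta_k+\tfrac\Lambda2\lambda_k^2.\tag{13}$$

*Item 1.* By (13), the adaptive step satisfies (5) with $\zeta=\frac12$, and $\lambda_k\ge\min\{1,|\theta_k|/\Lambda\}$. The Armijo test accepts every trial step not exceeding $2(1-\zeta)|\theta_k|/\Lambda$. Its step therefore satisfies $\lambda_k\ge\min\{1,2\omega_1(1-\zeta)|\theta_k|/\Lambda\}$. In both cases, (12) and the boundedness of $\Delta$ give
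$$\Delta_{k+1}\le\Delta_k-c\min\{|\theta_k|,\theta_k^2\}\le\Delta_k-c'\Delta_k^{2\alpha}.$$
Lemma 4.4 gives the result.

*Item 2.* Put $a_k=\Delta_k+4\Lambda/(k+1)$. From (12) and (13),
$$a_{k+1}\le a_k-\lambda_k\Big(c\Delta_k^\alpha+\frac\Lambda{k+1}\Big)\le a_k-c'\lambda_ka_k^\alpha.$$
Apply Lemma 4.4, noting that $\sum_{j<k}\lambda_j\ge2\log(1+k/2)$.

*Item 3.* Let $\bar\Delta=\sup_{\mathcal X}\Delta$. Decrease $c$ in (12) so that $s\mapsto s-c\lambda s^\alpha$ is nondecreasing on $[0,2\bar\Delta]$ for all $\lambda\in[0,1]$. Choose $K\ge\bar\Delta$ with $cK^\alpha\ge\beta K+\Lambda/2$, and let $b_k=K(k+1)^{-\beta}$.

We prove $\Delta_k\le b_k$ by induction, the case $k=0$ being clear. If $b_{k+1}\ge\bar\Delta$, there is nothing to show. Otherwise $b_k\le2\bar\Delta$. Since $2\alpha\beta=1+\beta$, inequalities (12) and (13) then give
$$\Delta_{k+1}\le b_k-(cK^\alpha-\Lambda/2)(k+1)^{-1-\beta}\le b_k-\beta K(k+1)^{-1-\beta}\le b_{k+1}.\qquad∎$$

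## 5 Lower bounds

The constants in Theorem 4.5 depend on $f$ and $g$ only through $L$, the constant in (10), and bounds for $\Delta$ and $\|\operatorname{grad}f\|$. Worst-case rates are understood over families of problems for which these quantities are bounded. All examples below have $g=0$.

### 5.1 Retractions on positive definite matrices

**Theorem 5.1.** *Let $n\ge3$, and let the retraction (1) have finite symmetry order $q$. There are a set $\mathcal X\subset\mathbb S^n_{++}$, a point $x^0\in\mathcal X$ and smooth functions $f_0,f_1$ such that $f=f_0+\varepsilon f_1$ satisfies Assumption 1 for all $\varepsilon\in(0,1]$. For each step-size rule and all large $N$, there is an $\varepsilon$ for which a run of Algorithm 1 satisfies*
$$\min_{k\le N}\Delta_k\ge\begin{cases}cN^{-q/(q+2)}&\text{for the adaptive or Armijo step size},\\ c(\log N)^{-q}&\text{for the diminishing step size},\end{cases}$$
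*with $c>0$ independent of $N$.*

*Proof.* We use the matrices $\operatorname{diag}(e^{\pm z_1},e^{\pm z_2},e^{\pm z_3},1,\dots,1)$, with a common sign. In the coordinates $z$, geodesics are straight lines. For the plus sign, the retraction is $z+\phi(d)$. The minus sign replaces $\phi(s)$ by $-\phi(-s)$. We may therefore assume that, for some $\kappa>0$,
$$\phi(s)+\phi(-s)=-\kappa s^{q+1}+\mathcal O(s^{q+3}),\qquad\psi(s)+\psi(-s)=\kappa s^{q+1}+\mathcal O(s^{q+3}).\tag{14}$$
The second expansion follows from the first by inversion. For a small fixed $\delta>0$, define
$$\mathcal X=\{z\in[-\delta,\delta]^3:z_1+z_2\ge0\},\qquad f(z)=(1+\varepsilon)z_1+z_2+\tfrac12z_3^2,\qquad z^0=0.$$
The formula $z_i=\pm\log P_{ii}$ extends $f$ smoothly to $\mathbb S^n_{++}$. We take $\delta$ small enough that $\phi',\psi'\in[\frac12,2]$ at all arguments below. Both $\mathcal X$ and $f|_{\mathcal X}$ are geodesically convex, and
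$$\Delta_0=\varepsilon\delta,\qquad\Delta(z)\ge\varepsilon(\delta+z_1).\tag{15}$$

*The set is $R$-convex.* Each coordinate is monotone along a retraction curve. It thus suffices to show that $G(\lambda)=\phi(\lambda d_1)+\phi(\lambda d_2)$ has no local minimum in $(0,1)$ when $(d_1,d_2)\ne0$. At a critical point, $(a,b)=\lambda(d_1,d_2)$ satisfies $a\phi'(a)+b\phi'(b)=0$. The function $s\phi'(s)$ has derivative close to $1$, so (14) gives $a\ne0$ and $b=-a+\mathcal O(a^{q+1})$. Hence, for small $\delta$,
$$\lambda^2G''(\lambda)=a^2\phi''(a)+b^2\phi''(b)=-\kappa q(q+1)a^{q+1}+\mathcal O(|a|^{q+2})<0.$$

*The first coordinate moves slowly.* Write $h=z_1+z_2$, and let $u$ solve the subproblem at $z$. Its objective is increasing in $u_2$, so $u_2=-u_1$. With $w=u_1-z_1$, the direction has components $d_1=\psi(w)$ and $d_2=\psi(-w-h)$. Comparison with the feasible choice $w=0$ gives
$$\begin{aligned}0&\ge[\psi(w)+\psi(-w)]+\varepsilon\psi(w)+[\psi(-w-h)-\psi(-w)-\psi(-h)]\\&\ge\tfrac\kappa2|w|^{q+1}-C(\varepsilon+h)|w|.\end{aligned}$$
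Therefore $|w|\le C\varepsilon^{1/q}$ whenever $h\le\varepsilon$.

By (14), we have $d_1+d_2\le2\kappa w^{q+1}-h/2$ and $\phi(\lambda d_1)\le-\phi(-\lambda d_1)$. By the mean value theorem, the next value of $h$ satisfies, for some $\mu\in[0,1]$,
$$h^+\le h+2\mu(d_1+d_2)\le(1-\mu)h+4\mu\kappa w^{q+1}.$$
If $h\le\varepsilon$ and $\varepsilon$ is small, the right-hand side is at most $\varepsilon$. By induction, $h\le\varepsilon$ at all iterates, for any step sizes. Consequently,
$$|d_1|,|d_2|\le C\varepsilon^{1/q},\qquad|z_1^k|\le C\varepsilon^{1/q}\sum_{j<k}\lambda_j.\tag{16}$$

*The diminishing step size.* Here $\sum_{j<N}\lambda_j\le2\log(N+1)$. Take $\varepsilon=c_1(\log N)^{-q}$ with $c_1$ small. Then (16) gives $|z_1^k|\le\delta/2$ for $k\le N$, and (15) gives the claim.

*The adaptive and Armijo step sizes.* If $z_3\ne0$, then $u_3=-\delta\operatorname{sign}(z_3)$. If $z_3=0$, every $u_3$ is optimal, and we choose $u_3=\delta$. Thus $|d_3|\ge\delta/2$. Let $C_0$, independent of $\delta$, satisfy $|\phi(s)-s|\le C_0s^2$ near $0$. Then
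$$f(z^{k+1})-f(z^k)\ge\lambda_k\theta_k+\lambda_k^2\big[(\tfrac18-C_0\delta)d_3^2-2C_0(d_1^2+d_2^2)\big]\ge\lambda_k\theta_k+c\lambda_k^2,$$
provided that $\delta$, and then $\varepsilon$, are small. Both rules satisfy (5), so the left-hand side is nonpositive, and
$$c\lambda_k^2\le\lambda_k|\theta_k|\le(\Delta_k-\Delta_{k+1})/\zeta.$$
Summing and using the Cauchy–Schwarz inequality, we obtain $\sum_{j<N}\lambda_j\le C\sqrt{N\varepsilon}$. Take $\varepsilon=c_1N^{-q/(q+2)}$ with $c_1$ small, and apply (16) and (15). ∎

Theorems 4.5 and 5.1 together classify the retractions (1) for $n\ge3$. With the adaptive or Armijo step size, **the worst-case rate is $\mathcal O(1/k)$ if and only if $\sigma(s)\sigma(-s)=1$ near $0$**. Otherwise, it is $\Theta(k^{-q/(q+2)})$.

### 5.2 Arbitrary step sizes

The previous proof uses the fact that the three rules take short steps. We now construct polynomial retractions on Euclidean $\mathbb R^3$ for which the gain from a long step must later be given back.

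Fix an odd integer $q\ge1$ and an integer $m\ge0$. Put $\nu=q+1$, and define the even polynomials
$$b(s)=s^4-s^2,\qquad B(s)=s\int_0^s\frac{(3y^4-y^2)^\nu}{y^2}\,dy,\qquad V(s)=\nu b(s)+B(s).$$
They satisfy
$$sB'-B=(sb'-b)^\nu,\qquad B(s)=\mathcal O(s^{2\nu}),\qquad V(s)=-\nu s^2+\mathcal O(s^4).\tag{17}$$
Choose $s_0\in(0,1]$ such that $V$ is strictly decreasing on $[0,s_0]$, and let $A=2/s_0$. Since $b$ is quartic and $b\ge-\frac14$, there is $W\ge1$ such that
$$b(s)-1\ge-A|s|\ \text{ for }|s|\ge s_0,\qquad b(s)-1\ge2A|s|\ \text{ for }|s|\ge W.\tag{18}$$

For $\tau\in(0,1]$, let $a(t)=\tau t^m$. Define
$$\begin{aligned}\Pi_x(w_1,w_2)&=\big(w_1-a(x_1)b(w_2)\big)^\nu+a(x_1)^\nu B(w_2),\\R_x(d)&=\big(x_1+d_1,\ x_2+d_2,\ x_3+d_3-\Pi_x(d_1,d_2)\big),\\f(x)&=\frac{\nu\tau^q}{mq+1}x_1^{mq+1}+\tfrac12x_2^2+x_3,\\\mathcal X&=\{x:0\le x_1\le1,\ |x_2|\le W,\ 0\le x_3\le K(1+W^2-x_1^2-x_2^2)\}.\end{aligned}$$
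Here $2K$ bounds the norm of the Hessian of $\Pi_x$ on $[-1,1]\times[-2W,2W]$, uniformly for $0\le a(x_1)\le1$. We start from $x^0=(1,0,0)$. All the data have coefficients bounded independently of $\tau$.

**Lemma 5.2.** *The map $R$ is a retraction of order $q$, and Assumption 1 holds. If $m\ge1$, then (10) holds with $r=mq+1$.*

*Proof.* The order follows from $\Pi_x(w)=\mathcal O(\|w\|^\nu)$. The set $\mathcal X$ and the function $f|_{\mathcal X}$ are convex, and $f$ attains its minimum $0$ at the origin. For $m\ge1$, we have $f(x)\ge c\|x\|^{mq+1}$ on $\mathcal X$.

It remains to prove that $\mathcal X$ is $R$-convex. With $w=(u_1-x_1,u_2-x_2)$,
$$R_x^{-1}(u)=(w_1,\ w_2,\ u_3-x_3+\Pi_x(w)).$$
Thus the retraction curve is the segment $(1-\lambda)x+\lambda u$, raised in the third coordinate by $\lambda\Pi_x(w)-\Pi_x(\lambda w)$.

Write $a=a(x_1)$, $y=w_1-ab(w_2)$ and $z=a(w_2b'(w_2)-b(w_2))$. By (17) and Young's inequality,
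$$\langle\nabla\Pi_x(w),w\rangle-\Pi_x(w)=qy^\nu-\nu y^qz+z^\nu\ge0.$$
Hence $\Pi_x(\lambda w)/\lambda$ is nondecreasing in $\lambda>0$. Together with the Hessian bound, this gives
$$0\le\lambda\Pi_x(w)-\Pi_x(\lambda w)\le K\lambda(1-\lambda)\|w\|^2.$$
These inequalities preserve the lower and upper constraints on $x_3$, respectively. ∎

Set $Z=\max_{|s|\le2W}|b(s)-1|$ and $H=\max_{|s|\le2W}|V'(s)|$.

**Lemma 5.3.** *Let $u$ be any solution of (4) at $x\in\mathcal X$. Put $w_i=u_i-x_i$ and $a=a(x_1)$. Then $|w_1|\le Za$. If also $0<Za\le\min\{x_1,1-x_1\}$, then*
$$w_1\ge-Aa|w_2|,\qquad\text{and}\qquad w_1\ge2Aa|w_2|\ \text{ when }|x_2|>Ha^\nu.$$

*Proof.* The subproblem minimizes $\nu a^qw_1+x_2w_2+u_3-x_3+\Pi_x(w_1,w_2)$, so $u_3=0$. For fixed $w_2$, this function is strictly convex in $w_1$, with unconstrained minimizer $a(b(w_2)-1)$. The feasible interval for $w_1$ contains $0$, and so $|w_1|\le Za$.

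Under the additional hypothesis, the unconstrained minimizer is feasible for every feasible $w_2$. Substituting it, we see that $w_2$ minimizes
$$a^\nu V(s)+x_2s\qquad\text{over }s\in[-W-x_2,\,W-x_2].$$
Let $s'=-s_0$ if $x_2\ge0$, and $s'=s_0$ otherwise. This point is feasible and strictly better than every $s$ with $|s|<s_0$. Hence $|w_2|\ge s_0$. If $|x_2|>Ha^\nu$, the function is strictly monotone, and $|w_2|=W+|x_2|\ge W$. The claims follow from (18). ∎

**Theorem 5.4.** *There is $\tau_0>0$ such that the following statements hold for every choice of subproblem solutions.*

1. *Let $m=0$. For each large $N$, there is $\tau\le\tau_0$ such that every sequence of step sizes in $[0,1]$ gives $\min_{k\le N}\Delta_k\ge cN^{-q/(q+2)}$.*
2. *Let $m\ge1$, $\tau=\tau_0$ and $r=mq+1$, and define $\alpha,\beta$ by (11). Every sequence of step sizes in $[0,1]$ gives $\Delta_k\ge ck^{-\beta}$ for all large $k$.*
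3. *In the setting of item 2 with $m\ge2$, the diminishing step size gives $\Delta_k\ge c(\log k)^{-1/(\alpha-1)}$ for all large $k$.*

*The constants depend only on $q$ and $m$.*

*Proof.* Put $\vartheta=2^{-1/(m+1)}$ and $\tau_0=(1-\vartheta)/(8(Z+AW))$, and let $\tau\le\tau_0$. Take $t=\frac12$ if $m=0$, and any $t\in(0,\frac12]$ if $m\ge1$. Write $\bar a=a(t)$. Then $a(x_1)\le4\tau x_1$ on $[\vartheta t,1]$, and $\bar a/2\le a(x_1)\le\bar a$ on $[\vartheta t,t]$. In particular, all of Lemma 5.3 applies when $x_1\in[\vartheta t,t]$.

Define the potential
$$\Psi(x)=x_1+A\bar a|x_2|.$$
Consider a step of size $\lambda$ from a point $x$ with $x_1\in[\vartheta t,t]$ to a point $x^+$. If $|x_2|>H\bar a^\nu$, Lemma 5.3 gives $w_1\ge A\bar a|w_2|$, so $\Psi(x^+)\ge\Psi(x)$. Otherwise, we use $w_1\ge-A\bar a|w_2|$ and $|x_2^+|\ge\lambda|w_2|-|x_2|$ to obtain $\Psi(x^+)\ge\Psi(x)-2A\bar a|x_2|$. In both cases, regardless of $\lambda$,
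$$\Psi(x^+)\ge\Psi(x)-2AH\bar a^{q+2}.\tag{19}$$

Suppose that $l$ is the first index with $x_1^l<\vartheta t$, and let $j<l$ be the last earlier index with $x_1^j>t$. Lemma 5.3 gives $x_1^{j+1}\ge(1-4Z\tau)t$. Hence
$$\Psi(x^{j+1})-\Psi(x^l)\ge(1-4Z\tau-\vartheta)t-AW\bar a\ge\tfrac12(1-\vartheta)t.$$
Inequality (19) applies at the iterates $j+1,\dots,l-1$, so $l\ge(1-\vartheta)t/(4AH\bar a^{q+2})$. By the definition of $f$, we have proved that
$$\Delta_k\ge c\,t\,a(t)^q\qquad\text{for all }k<\frac{(1-\vartheta)\,t}{4AH\,a(t)^{q+2}}.\tag{20}$$

*Item 1.* Take $\tau=c_1N^{-1/(q+2)}$ in (20), with $c_1$ small.

*Item 2.* Here $\alpha=m(q+1)/r$ and $\beta=r/(m(q+2)-1)$. Take $t=c_1k^{-1/(m(q+2)-1)}$ in (20), with $c_1$ small.

*Item 3.* Lemma 5.3 gives $x_1^{k+1}\ge x_1^k\big(1-Z\tau\lambda_k(x_1^k)^{m-1}\big)$. Since $Z\tau\le\frac12$, it follows that $(x_1^{k+1})^{1-m}\le(x_1^k)^{1-m}+C\lambda_k$. Therefore $x_1^k\ge c(\log k)^{-1/(m-1)}$ for large $k$. The claim follows from $\Delta_k\ge c(x_1^k)^r$ and $r/(m-1)=1/(\alpha-1)$. ∎

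**Remark.** A retraction of order $q=2\lfloor p/2\rfloor+1$ also has order $p$. Thus item 1 shows that the exponent $q/(q+2)$ is optimal for every $p$, even when the step sizes are chosen with full knowledge of the problem. Items 2 and 3 show that, for $r=mq+1$, the rates of Theorem 4.5 are attained on a single fixed problem.

## 6 Conclusion and future works

We determined the worst-case rates of the Riemannian generalized conditional gradient method on geodesically convex problems whose smooth part need not be $R$-convex. The order of the retraction guarantees the rate $k^{-q/(q+2)}$, and step sizes alone cannot improve it. The classical diminishing rule can slow down to a logarithmic rate, which the schedule $(k+1)^{-(q+1)/(q+2)}$ avoids. Spectral retractions with an odd profile keep the rate $\mathcal O(1/k)$ with the adaptive or Armijo step size.

Two questions remain. First, the constant in Lemma 4.2 is not explicit and may depend on the matrix size, so a quantitative version for the Cayley retraction would be useful. Second, Proposition 4.3 uses flat submanifolds preserved by the retraction. We do not know whether the symmetry $\operatorname{Log}_xR_x(-v)=-\operatorname{Log}_xR_x(v)$ is enough for the rate $\mathcal O(1/k)$ on a general manifold.

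## References

[1] M. Frank, P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.* 3 (1956), 95–110.

[2] M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. *ICML* (2013).

[3] M. Weber, S. Sra. Riemannian optimization via Frank-Wolfe methods. *Math. Program.* 199 (2023); arXiv:1710.10770.

[4] K. Chen, E. H. Fukuda. Riemannian conditional gradient methods for composite optimization problems. arXiv:2412.19427.

[5] H. Zhang, S. Sra. First-order methods for geodesically convex optimization. *COLT* (2016).

[6] W. Huang, K. Wei. Riemannian proximal gradient methods. *Math. Program.* 194 (2022).

[7] C. Xu, H. Wu. Retraction-based gradient projection methods on Riemannian manifolds. arXiv:2609.30885.

[8] M. Díaz, B. Grimmer, I. McPherson. Nonsmooth Riemannian optimization with inexact manifold primitives via bundle methods. arXiv:2604.27078.

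[9] I. Fatkhullin, N. He, Y. Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108.

[10] S. Lacoste-Julien. Convergence rate of Frank-Wolfe for non-convex objectives. arXiv:1607.00345.

[11] J. Halbey, C. Roux, S. Pokutta. Curvature-dependent lower bounds for Frank-Wolfe. arXiv:2605.10595.

[12] N. Boumal. *An Introduction to Optimization on Smooth Manifolds*. Cambridge University Press, 2023.

[13] F. Kubo, T. Ando. Means of positive linear operators. *Math. Ann.* 246 (1980), 205–224.

[14] Y. Nesterov, B. T. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.* 108 (2006), 177–205.

[15] Y. Yomdin. Bautin ideals and Taylor domination. *Publ. Mat.*, extra volume (2014), 529–541.

[16] J. M. Ruiz. *The Basic Theory of Power Series*. Vieweg, 1993.

[17] M. F. Atiyah, I. G. Macdonald. *Introduction to Commutative Algebra*. Addison-Wesley, 1969.
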